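# Learning Bounded Tree-Width Conditional Random Fields of Unknown Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that conditional random fields of bounded tree-width can be learned in polynomial time when their graph is unknown. For any data distribution, our predictor approaches the conditional log-likelihood of the best such field, even if the graph changes with the input. The predictor is not itself such a field, and this is unavoidable: unless NP = RP, data generated by a tree on $n$ labels cannot be fitted efficiently even by a field of tree-width $n^{0.99}$ over the same features.

## 1 Introduction

Predicting many labels from one input requires a model of how the labels interact. A conditional random field (CRF) [LMP01] supplies one in the form of a graph. If the graph is given and has small tree-width, training is a tractable convex problem. Otherwise the graph is usually chosen by a heuristic. We ask whether one can predict, in polynomial time, as well as the best CRF over *any* graph of bounded tree-width.

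For models without inputs, Chow and Liu [CL68] found the best tree through a spanning tree computation. Srebro [Sre01] extended their decomposition to triangulated graphs: the log-likelihood is a sum of clique weights, none of which depends on the rest of the graph. He also built distributions with prescribed weights, as mixtures of biased parities, and so proved NP-hardness for tree-width two.

With inputs, even trees have resisted. The edge weights become mutual informations conditioned on the whole input. They can be estimated by counting if the input takes few values [FGG97], but a rich input is never seen twice. Sutton and McCallum [SM10, §5.2.3] describe the resulting circle: the weights are needed to find the structure, and the structure seems to be needed to estimate the weights. Bradley and Guestrin [BG10] proved that no edge score formed linearly from local entropies recovers all tree CRFs. Meshi et al. [MEEG13] proved that the max-margin version of the problem is NP-hard. We know of no earlier polynomial-time learner for general tree CRFs of unknown structure, even on data drawn from one.

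We give such a learner for every fixed tree-width and for arbitrary data (Theorem 1). It needs no bound on degrees, and its running time is polynomial in the bit length of the parameters. A randomized version has excess loss $\tilde O(d/m)$ with $d$ features and $m$ examples, which is optimal up to the logarithm (Theorem 2). When the model is correct we can also estimate the conditional clique weights, which breaks the circle above (Theorem 3). Finally, a reverse reduction shows that the learner cannot be required to return a CRF of small tree-width (Theorem 4).

The idea is to use local conditional entropies of the marginals in the variational formula for the normalizing constant. Since these, like Srebro's weights, do not depend on the graph, one convex program can serve all graphs at once. Its value is exact on models of small width, and on every other model it still bounds the loss of an explicit predictor.

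Several ingredients have precedents. Convex upper bounds built from trees are due to Wainwright, Jaakkola and Willsky [WJW02], and Wainwright [Wai06] trained with them. For such bounds, Weller and Domke [WD16] proved a clamping inequality and Liu, Fisher and Ihler [LFI15] constructed dominating distributions. For ordinary trees, those results could replace Section 4. Kulesza and Pereira [KP07] studied learning with relaxed inference. Our treatment of entropy is related to the clutter inequalities of [SC17] and the flow bounds of [IMNP25]. The learners of [NB04, CG07, BGG+24] have no inputs, rely on counting marginals, and assume either an essentially correct model or a known skeleton.

Our main aim is prediction. The predictor of Theorem 1 gives exact likelihoods and samples, and hence marginals by simulation. It need not support every query that a junction tree does.

## 2 Bounding the Complexity of Conditional Models

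Fix $k\ge1$. The labels form a vector $y\in[q]^n$. An input $x$ specifies $d$ *features* $f_1^x,\dots,f_d^x$, which are functions of $y$. Each feature is given as a sum of rational tables, each on at most $k+1$ labels. We scale the features so that, within each one, the largest absolute entries of its tables add up to at most one.

A parameter vector $\lambda\in\Lambda=[-\beta,\beta]^d$, where $\beta$ is a positive integer, defines a *score* and a CRF:

$$\theta_\lambda^x=\sum_j\lambda_jf_j^x,\qquad P_\lambda(y|x)=e^{\theta_\lambda^x(y)-A(\theta_\lambda^x)},\qquad A(\theta)=\log\sum_ye^{\theta(y)}.$$

Logarithms are natural. "Polynomial" means polynomial in $n,q,d,\log\beta$, the number $m$ of examples and the encoding length of an input.

In the usual structure learning problem, every candidate edge or clique has its own features. Choosing a graph means setting the parameters outside it to zero. We allow somewhat more.

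**Definition 1 (Narrow score).** *A score $\theta$ is narrow if there is a decision tree of depth at most $k$, querying labels, with the following property. At each leaf, reached by a partial assignment $\alpha$, the restriction of $\theta$ to $\alpha$ is a sum of functions on the cliques of a graph $G_\alpha$ on the remaining labels, and $G_\alpha$ has tree-width at most $k-|\alpha|$.*

We may take each $G_\alpha$ to be triangulated. Depth zero gives the scores of tree-width at most $k$. Greater depth lets labels select the graph, as in multinets [FGG97]. For example, with $k=2$ one label can choose between the rows and the columns of a grid, although the grid has large tree-width.

Examples $(X,Y)$ are drawn independently from an arbitrary distribution. The loss of a predictor $Q$ is $L(Q)=\mathbf E[-\log Q(Y|X)]$. Call $\lambda$ *admissible* if $\theta_\lambda^X$ is narrow with probability one. We compete with

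$$\mathrm{OPT}=\inf\{L(P_\lambda):\lambda\in\Lambda\text{ is admissible}\}.$$

This includes every fixed graph of tree-width at most $k$. It also includes graphs that vary with the input, in the spirit of [CG10].

## 3 The Weights

For a distribution on the labels, the weight that [Sre01] assigns to a set $h$ is

$$w(h)=-\sum_{h'\subseteq h}(-1)^{|h|-|h'|}H(Y_{h'}).\tag{1}$$

The projection of the distribution onto a triangulated graph $G$ has entropy $-\sum_hw(h)$, summed over all cliques of $G$. Order the vertices so that the earlier neighbors $S_v$ of each vertex $v$ form a clique. Grouping the cliques by their last vertex gives

$$-\sum_{h\in Clique(G)}w(h)=\sum_vH(Y_v\mid Y_{S_v}).\tag{2}$$

Now apply this at each input. Let $\bar w(h)$ be (1) with all entropies conditioned on $X$. The average information divergence from the true conditional law to its projection onto $G$ is

$$\Delta(G)=-H(Y|X)-\sum_{h\in Clique(G)}\bar w(h).\tag{3}$$

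There are two obstacles to using (3). We cannot yet estimate $\bar w$, and the projection need not be expressible with the given features.

However, entropy also appears in the normalizing constant, through the Gibbs formula

$$A(\theta)=\max_P\ \mathbf E_P[\theta]+H(P).\tag{4}$$

The marginals in (4) are optimization variables, so nothing has to be estimated. We will use the right-hand side of (2) there.

## 4 Decomposing the Entropy

We want a convex substitute for $A$ that is exact on all narrow scores. To obtain it, we divide each conditional entropy that could appear in (2) into $n$ shares, one per label.

### 4.1 A convex program

A *context* $\alpha$ is an assignment to at most $k+1$ labels, and $1_\alpha$ is its indicator function. Let $\mathcal F$ be the span of these indicators. Let $K$ be the set of linear functionals $\tau$ on $\mathcal F$ with $\tau(1)=1$ and $\tau(\alpha):=\tau(1_\alpha)\ge0$ for every context.

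This is the Sherali–Adams relaxation. It is a rational polytope of polynomial size, since the indicators of contexts that avoid the value $q$ form a basis of $\mathcal F$. Each $\tau\in K$ gives consistent distributions on all sets of at most $k+1$ labels. In particular, $|\tau(f_j^x)|\le1$.

A *step* is a pair $(\alpha,j)$ in which $|\alpha|\le k$ and $j$ is a label not assigned by $\alpha$. Write $\alpha_{jb}$ for $\alpha$ extended by $y_j=b$. For $\tau\in K$ and a real function $u$ on contexts, put

$$e_\tau(\alpha,j)=\sum_b\tau(\alpha_{jb})\log\frac{\tau(\alpha)}{\tau(\alpha_{jb})},\qquad \partial u(\alpha,j)=u(\alpha)-\sum_bu(\alpha_{jb}).$$

Terms of zero mass are omitted. Thus $e_\tau(\alpha,j)$ is $\tau(\alpha)$ times the entropy of $Y_j$ given $\alpha$. It is non-negative, continuous and concave in $\tau$.

**Definition 2 (Allocation).** *An allocation for $\tau$ consists of real functions $u_1,\dots,u_n$ on contexts such that*

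1. *$u_i(\alpha)=0$ whenever $\alpha$ assigns label $i$;*
2. *$\partial u_i(\alpha,j)\ge0$ for every $i$ and every step;*
3. *$\sum_i\partial u_i(\alpha,j)\le e_\tau(\alpha,j)$ for every step.*

*Its total is $\sum_iu_i(\emptyset)$.*

For a true distribution, $u_i(\alpha)=P(\alpha)H(Y_i\mid Y_1,\dots,Y_{i-1},\alpha)$ is an allocation with total $H(Y)$. Accordingly, let $\tilde H(\tau)$ be the largest total of an allocation for $\tau$, and define

$$B(\theta)=\max_{\tau\in K}\ \tau(\theta)+\tilde H(\tau).\tag{5}$$

As a maximum of affine functions, $B$ is convex. For a partial assignment $\gamma$ of any size, let $B(\theta|\gamma)$ be the same maximum, restricted to those $\tau$ under which each label assigned by $\gamma$ takes its assigned value with probability one.

These quantities can be computed. The zero allocation is feasible, and every allocation has

$$u_i(\emptyset)=\partial u_i(\emptyset,i)\le e_\tau(\emptyset,i)\le\log q.\tag{6}$$

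So $\tilde H(\tau)\in[0,n\log q]$ is the value of a polynomial-size linear program whose matrix has entries $0,\pm1$. By duality, it is the minimum of finitely many non-negative combinations of the numbers $e_\tau(\alpha,j)$, with coefficients of polynomial bit length. Hence $\tilde H$ is concave and continuous. Rounding those numbers upward and solving the program evaluates it to any precision.

We then use the following form of the ellipsoid method [GLS88, §4.3].

**Fact 1.** *Let $F$ be convex on an explicitly given rational polytope, with $|F|\le M$. Suppose that $F$ can be evaluated at rational points in time polynomial in their length and in the number of bits required. Then a point of the polytope minimizing $F$ to within $\epsilon$ can be found in time polynomial in the size of the polytope, $\log M$ and $\log(1/\epsilon)$.*

It follows that $B(\theta|\gamma)$, and a nearly optimal $\tau$, can be computed in polynomial time.

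### 4.2 Narrow scores

We show that $B(\theta)\le A(\theta)$ when $\theta$ is narrow. Fix $\tau\in K$ and an allocation for it. Order each graph $G_\alpha$ of Definition 1 as in (2).

Define a true distribution $\tilde P$ as follows. Walk down the decision tree, drawing each queried label from its $\tau$-conditional given the path. At the leaf $\alpha$, draw the remaining labels in order, each $v$ from its $\tau$-conditional given $\alpha$ and $y_{S_v}$. Contexts of zero mass get arbitrary conditionals. Let $\mathcal S$ be the set of steps in this procedure. It has one step for each internal node, and one step $((\alpha,y_{S_v}),v)$ for each leaf $\alpha$, vertex $v$ and value $y_{S_v}$.

By induction along the order, $\tilde P(\alpha,y_h)=\tau(\alpha,y_h)$ for every clique $h$ of $G_\alpha$. Indeed, this holds for the empty clique. A clique with last vertex $v$ lies in $S_v\cup\{v\}$, and $S_v$ is an earlier clique. The score $\theta$ is a linear combination of the indicators of these contexts. Together with the chain rule, this gives

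$$\tau(\theta)=\mathbf E_{\tilde P}[\theta],\qquad H(\tilde P)=\sum_{s\in\mathcal S}e_\tau(s).\tag{7}$$

We claim that every label $i$ satisfies

$$u_i(\emptyset)\le\sum_{s\in\mathcal S}\partial u_i(s).\tag{8}$$

The terms from internal nodes telescope to $u_i(\emptyset)-\sum_{\text{leaves }\alpha}u_i(\alpha)$. So it suffices to show that the steps at each leaf $\alpha$ contribute at least $u_i(\alpha)$. If $\alpha$ assigns $i$, this follows from conditions 1 and 2.

Otherwise, put $U(S)=\sum_{y_S}u_i(\alpha,y_S)$. By condition 2, $U$ does not increase as $S$ grows. The steps at this leaf contribute

$$\sum_v\big[U(S_v)-U(S_v\cup\{v\})\big],$$

a sum of non-negative terms. Let $v_0=i$, and let $v_{t+1}$ be the last vertex of $S_{v_t}$, stopping when $S_{v_t}$ is empty. Since $S_{v_t}$ is a clique, it is contained in $S_{v_{t+1}}\cup\{v_{t+1}\}$. Hence $U(S_{v_t})\ge U(S_{v_{t+1}}\cup\{v_{t+1}\})$. The terms along this chain therefore sum to at least

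$$U(\emptyset)-U(S_i\cup\{i\})=u_i(\alpha),$$

where we used condition 1. This proves (8).

Sum (8) over $i$ and apply condition 3 and (7). The total of the allocation is at most $H(\tilde P)$. By (4), $\tau(\theta)+\tilde H(\tau)\le A(\theta)$, as required.

### 4.3 Arbitrary scores

Training will produce scores that are far from narrow. We need to predict from these too, with loss at most about $B(\theta)-\theta(y)$. The key is the following inequality, for any label $i$ not assigned by $\gamma$:

$$\sum_ae^{B(\theta|\gamma_{ia})}\le e^{B(\theta|\gamma)}.\tag{9}$$

To prove it, let $\tau^a$ and $u^a$ attain $B(\theta|\gamma_{ia})$. Let $p$ be the probability vector proportional to $e^{B(\theta|\gamma_{ia})}$, and put $\tau=\sum_ap_a\tau^a$. This $\tau$ respects $\gamma$.

Let $Z$ denote the index of the mixture component. Given a context $\alpha$ of positive mass, $Z$ has law $p_a\tau^a(\alpha)/\tau(\alpha)$. For a step $(\alpha,j)$, the pair $(Z,Y_j)$ has law $p_a\tau^a(\alpha_{jb})/\tau(\alpha)$. Define $r(\alpha)=\tau(\alpha)H(Z|\alpha)$, with $r(\alpha)=0$ when $\tau(\alpha)=0$. Writing a mutual information in two ways gives

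$$\partial r(\alpha,j)=\tau(\alpha)\,I(Z;Y_j\mid\alpha)=e_\tau(\alpha,j)-\sum_ap_ae_{\tau^a}(\alpha,j).\tag{10}$$

Take the average $\sum_ap_au^a$ and add $r$ to its $i$-th function. Condition 1 holds because a context that assigns $i$ determines $Z$. Conditions 2 and 3 follow from (10). We thus have an allocation for $\tau$, and since $r(\emptyset)=H(p)$,

$$B(\theta|\gamma)\ge\sum_ap_aB(\theta|\gamma_{ia})+H(p)=\log\sum_ae^{B(\theta|\gamma_{ia})}.$$

This is (9).

For a complete assignment $y$, the only feasible $\tau$ is evaluation at $y$, and (6) gives $B(\theta|y)=\theta(y)$. Applying (9) repeatedly shows that $B\ge A$.

Now draw the labels in order. Given the prefix $\gamma$, draw the next label from the vector $p$ above. By (9), $p_a\ge e^{B(\theta|\gamma_{ia})-B(\theta|\gamma)}$. These bounds telescope, so each $y$ has probability at least $e^{\theta(y)-B(\theta)}$.

To work in finite precision, fix $\eta\in(0,1]$ and put $\kappa=\eta/(2nq)$. Compute rationals $p'_a\in[p_a+\kappa,\,p_a+2\kappa]$ and normalize them. Their sum is at most $1+\eta/n$, so each normalized probability is at least $p_ae^{-\eta/n}$ and at least $\kappa/2$. We have proved:

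**Lemma 1.** *The function $B$ is convex and computable in polynomial time. It satisfies $B\ge A$, with equality on narrow scores. For every $\theta\in\mathcal F$ with rational coefficients and every $\eta\in(0,1]$, there is a distribution $Q$ whose conditionals $Q(y_i|y_1,\dots,y_{i-1})$ are rational and computable in polynomial time, such that for all $y$,*

$$-\log Q(y)\le\min\{B(\theta)-\theta(y)+\eta,\ \ n\log(4nq/\eta)\}.$$

## 5 The Reduction

Lemma 1 reduces learning over all graphs to learning with the single loss

$$\ell(\lambda;x,y)=B(\theta_\lambda^x)-\theta_\lambda^x(y).$$

This loss is convex in $\lambda$ and lies in $[0,\,n\log q+2\beta d]$. Between two parameter vectors it changes by at most $2\|\lambda-\lambda'\|_1$. It equals $-\log P_\lambda(y|x)$ whenever $\theta_\lambda^x$ is narrow.

Given $\lambda\in\Lambda$, round it to the nearest point of the grid with mesh $1/(dm)$, which changes $\ell$ by at most $1/m$. Then apply Lemma 1 at each input with $\eta=1/m$. Call the resulting predictor $Q_\lambda$. With $N=n\log(4nqm)$,

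$$-\log Q_\lambda(y|x)\le\min\{\ell(\lambda;x,y)+2/m,\ N\}.\tag{11}$$

### 5.1 A single parameter vector

Use Fact 1 to find $\hat\lambda$ minimizing the sample average of $\ell$ to within $1/m$. By (11), the sample loss of $Q_{\hat\lambda}$ exceeds that of any admissible $P_\lambda$ by at most $3/m$. The expected sample loss of $P_\lambda$ is $L(P_\lambda)$.

There are at most $J=(2\beta dm+1)^d$ distinct predictors $Q_\lambda$, and their losses lie in $[0,N]$. By Hoeffding's maximal inequality, the largest excess of true loss over sample loss among them has expectation at most $N\sqrt{\log J/(2m)}$. Combining the two bounds gives:

**Theorem 1.** *For every fixed $k$, there is a deterministic polynomial-time algorithm that takes $m$ examples from any distribution and returns a predictor $Q$ with*

$$\mathbf E\,L(Q)\le\mathrm{OPT}+n\log(4nqm)\sqrt{\frac{d\log(2\beta dm+1)}{2m}}+\frac3m.$$

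*For each input, $Q(\cdot|x)$ can be evaluated exactly in polynomial time and sampled in expected polynomial time.*

When there are many candidate cliques, one may prefer to compete only with admissible vectors satisfying $\|\lambda\|_1\le\beta$. A solution $\tau$ of (5), accurate to $1/m$, gives a $1/m$-subgradient of $\ell$ with entries $\tau(f_j^x)-f_j^x(y)\in[-2,2]$. Exponentiated gradient [KW97] has regret at most $2\beta\sqrt{2m\log(2d)}$ on such gradients. By convexity and (11), the predictor of its average iterate has expected excess loss at most $2\beta\sqrt{2\log(2d)/m}+O(1/m)$. The number of candidates then enters only through a logarithm.

### 5.2 A mixture with the optimal rate

A faster rate comes from Bayesian averaging, as in logistic regression [KN04, FKL+18]. Averaging over CRFs would require a sum over graphs. Averaging with $e^{-\ell}$ requires only a log-concave distribution, for which we use rounding and hit-and-run [LV06].

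**Fact 2.** *Let $F$ be convex on a cube in $\mathbb R^d$, with values in $[0,M]$. The density proportional to $e^{-F}$ can be sampled to within total variation $\delta$ using a number of evaluations and arithmetic operations polynomial in $d$, $\log M$ and $\log(1/\delta)$.*

In this subsection only, we follow the usual convention for these samplers and treat efficiently computable reals as exact.

Consider any sequence of $m$ examples, and write $\ell_t(\lambda)=\ell(\lambda;x_t,y_t)$. Let $\pi_t$ be the density on $\Lambda$ proportional to $\exp(-\sum_{s<t}\ell_s)$. In round $t$, draw $\lambda$ from $\pi_t$ with error $\delta=e^{-N}/(2m)$, and then draw the labels from $Q_\lambda(\cdot|x_t)$. Let $Q_t(\cdot|x_t)$ be the law of the result.

Every $Q_\lambda$ gives every labeling probability at least $e^{-N}$. The sampling error therefore costs a factor no worse than $1-1/(2m)\ge e^{-1/m}$. By (11),

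$$Q_t(y_t|x_t)\ge e^{-3/m}\,\mathbf E_{\pi_t}[e^{-\ell_t}].$$

The product of these expectations over $t$ telescopes to $\mathbf E_{\pi_1}[\exp(-\sum_t\ell_t)]$.

Fix $\lambda\in\Lambda$ and put $\rho=1/(4\beta m)$. The set $(1-\rho)\lambda+\rho\Lambda$ has $\pi_1$-mass $\rho^d$. On it, $\sum_t\ell_t$ exceeds its value at $\lambda$ by at most $4m\rho\beta d=d$. The product is thus at least $\rho^de^{-d}\exp(-\sum_t\ell_t(\lambda))$, and we obtain:

**Theorem 2.** *For every fixed $k$, each $Q_t$ can be sampled in polynomial time. For every sequence of examples, and every $\lambda\in\Lambda$ whose score is narrow on each of its inputs,*

$$\sum_{t=1}^m\log\frac{P_\lambda(y_t|x_t)}{Q_t(y_t|x_t)}\le d\log(4e\beta m)+3.$$

*For independent examples from one distribution, the uniform mixture of $Q_1,\dots,Q_m$ therefore has expected loss at most $\mathrm{OPT}+(d\log(4e\beta m)+3)/m$.*

The rate is optimal up to the logarithm. With one binary label, and inputs that each activate one feature, the task is to estimate $d$ coins. For $m\ge d$ that task already has minimax excess loss $\Omega(d/m)$.

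The theorem also covers the separable setting of [MEEG13]. Suppose that some $\lambda\in[-1,1]^d$ has narrow scores and ranks each $y_t$ above all other labelings by a margin $\mu$. Scale it by $\beta=\lceil(n\log q+\log m)/\mu\rceil$, so that its loss in each round is at most $1/m$. Since $1-p\le-\log p$, the expected number of rounds in which our sample gets any label wrong is at most $d\log(4e\beta m)+4$.

### 5.3 Recovering the weights

Suppose now that the labels are drawn from an admissible $P_\lambda$. The excess loss in Theorem 1 is then the average divergence from $P_\lambda(\cdot|X)$ to $Q(\cdot|X)$. By Pinsker's inequality, their expected total variation distance can be made at most $\zeta$, at a cost polynomial in $1/\zeta$.

We can now simulate the repeated observations that the data lack. Take $M$ fresh inputs, and draw $M$ labelings from $Q$ at each one. For $|h|\le k+1$, the empirical law of $Y_h$ at such an input has expected distance at most $\zeta'=\zeta+\sqrt{q^{k+1}/M}$ from the true conditional law.

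Put $C=(k+1)\log q+2$. By coupling and Fano's inequality, two laws on $[q]^h$ at distance $t$ have entropies within $C\sqrt t$ of each other. The average of the $M$ empirical entropies therefore estimates $H(Y_h|X)$ with expected error at most $C(\sqrt{\zeta'}+1/\sqrt M)$. Markov's inequality and a union bound handle all sets $h$ together, and (1) then gives the weights.

Finally, if all edge weights are accurate to $\epsilon/(2n)$, then by (3) their maximum spanning tree minimizes $\Delta$ over trees to within $\epsilon$. Hence:

**Theorem 3.** *Suppose the labels are drawn from an admissible CRF. With probability $1-\delta$, all weights $\bar w(h)$ with $|h|\le k+1$ can be estimated to within $\epsilon$, in time polynomial in the problem parameters, $1/\epsilon$ and $1/\delta$. If the CRF is over a fixed tree, a tree $T$ with $\Delta(T)\le\epsilon$ can be found within the same bounds.*

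In particular, the true tree is recovered whenever every other tree has $\Delta>\epsilon$.

## 6 The Reverse Reduction

One might hope to finish by fitting a CRF on the recovered tree, or on a wider graph. We show that this cannot be done efficiently. As in [Sre01], we encode a combinatorial instance in a mixture of simple distributions. Here the input announces the component, and the component tests linear equations in the parameters. The use of examples to constrain parameters also appears in [MEEG13].

We reduce from positive one-in-three satisfiability, which is NP-complete [Sch78]. An instance is a list of triples of variables $z_i\in\{0,1\}$, and each triple must sum to one.

### 6.1 Equations that force a wide graph

Take a bounded-degree expander with $\Theta(g)$ vertices. Such graphs can be constructed in polynomial time and have tree-width $\Omega(g)$ [GG81, GM09]. Subdivide every edge, which does not lower the tree-width. Color one half of each edge $0$ and the other half $1$.

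Give each variable $z_i$ a copy $\Gamma_i$ of this graph. Add two vertices $c_{i0},c_{i1}$, each joined to all the original vertices of $\Gamma_i$. Join every $c_{ib}$ to a hub $o$, and give $o$ one more neighbor $o'$. The resulting graph is bipartite, with $o$ and the original vertices forming one side. Let $n$ be its number of vertices.

Every edge $e$ has a parameter $\lambda_e$. Write $a_0$ for the parameter of $oo'$, and $a_{ib}$ for that of $oc_{ib}$. We impose the following equations. Each is *located* at a vertex incident to all of its edges.

- At $o$: $\ a_{i0}+a_{i1}-a_0=0$ for each variable, and $a_{i1}+a_{j1}+a_{l1}-a_0=0$ for each triple $\{i,j,l\}$.
- At $c_{ib}$: $\ \lambda_{c_{ib}v}-a_{ib}=0$ for each original vertex $v$ of $\Gamma_i$.
- At an original vertex $v$ of $\Gamma_i$: $\ \lambda_e-\lambda_{c_{ib}v}=0$ for each half-edge $e$ of color $b$ at $v$.

A satisfying assignment gives a solution supported on a tree. Set $a_0=1$. For each $i$, put $1$ on the edges at $c_{iz_i}$ and on the half-edges of color $z_i$ in $\Gamma_i$. Put $0$ elsewhere.

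Conversely, suppose that

$$a_0\ge0.9,\quad\text{every equation holds to within }t=1/20,\quad\text{every }\Gamma_i\text{ has an edge with }\lambda_e=0.\tag{12}$$

Pick one such edge in $\Gamma_i$, and let $b$ be its color. Two of the equations give $|a_{ib}|\le2t$. Setting $z_i=1-b$, we have $|a_{i1}-z_ia_0|\le3t$. Every triple then satisfies

$$|z_i+z_j+z_l-1|\,a_0\le10t<0.9,$$

so $z$ is a satisfying assignment.

### 6.2 A distribution that tests the equations

Put a label $y_v=\pm1$ on each vertex, and use the scores

$$\theta_\lambda^x(y)=\sum_v\lambda_vf_v(x)y_v+\sum_{uv}\lambda_{uv}f_{uv}(x)y_uy_v.\tag{13}$$

Pairs that are not edges have $f_{uv}=0$. An input declares each vertex *pinned*, with $f_v=1$, or *free*, with $f_v=0$. There are three equally likely kinds of input.

In the first two kinds, one side of the bipartition is free and the other is pinned. Each equation located on the free side gets an independent random sign. The value $f_e(x)$ is the signed sum of the coefficients of $\lambda_e$ in these equations. In the third kind only $o$ is free, $f_{oo'}=1$, and all other edge features vanish.

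Conditioned on all pinned labels being $+1$, the free labels are independent under $P_\lambda$, with means $\tanh\phi_v$. For the first two kinds, $\phi_v$ is the signed sum of the residuals of the equations at $v$. For the third kind, $\phi_o=a_0$.

Define $P^\circ$ by setting the pinned labels to $+1$ and drawing the free labels independently. Their mean is $0$ for the first two kinds and $\tanh1$ for the third. We can sample $P^\circ$ to exponential accuracy without knowing a satisfying assignment.

Suppose that one exists. Let $R$ be a polynomial bound on $\sum_e|f_e(x)|$. Let $\lambda^*$ consist of the tree solution above and vertex parameters $R+n$. Given all other labels, a pinned label is $-1$ with probability at most $e^{-2n}$. So at every input, $P_{\lambda^*}$ is within total variation $ne^{-2n}$ of $P^\circ$. Dividing the features by $R$ and multiplying the parameters by $R$ restores the scaling of Section 2, with polynomial $\beta$.

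Now take any $\lambda$, an input, and a free vertex $v$ whose mean under $P^\circ$ is $\nu$. Consider the two events in which all pinned labels are $+1$ and $y_v$ has a given sign. They show that the total variation distance between $P^\circ$ and $P_\lambda$ at this input is at least $\frac12|\tanh\phi_v-\nu|$.

If an equation at $v$ has a residual larger than $t$ in absolute value, then at least one of its two signs gives $|\phi_v|>t$, whatever the other signs are. The average distance is then at least $\frac1{12}\tanh t>0.004$. If $a_0<0.9$, it is at least $\frac16(\tanh1-\tanh0.9)>0.004$. An average distance of at most $0.004$ therefore forces the first two parts of (12).

### 6.3 The reduction and hardness

Fix $c\in(0,1)$. For an instance of size $s$, take $g=s^{\lceil2/c\rceil}$, so that $n=O(sg)$ and $n^{1-c}=o(g)$. If the nonzero edge parameters form a graph of tree-width at most $n^{1-c}$, then for large $s$ they miss an edge of every $\Gamma_i$. This is the third part of (12).

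Run a learner on polynomially many examples from $P^\circ$. If the instance is satisfiable, their joint law is within $o(1)$ of that of examples from $P_{\lambda^*}$. An output within $1/300$ of $P_{\lambda^*}$ is within $0.004$ of $P^\circ$ for large $n$. If it also has small tree-width, it satisfies (12) and yields a satisfying assignment, which we can verify. We conclude:

**Theorem 4.** *Fix $c\in(0,1)$. Consider examples drawn from a CRF of the form (13) over a tree, with parameters of polynomial magnitude. Unless NP = RP, no randomized polynomial-time algorithm finds, with probability $2/3$, parameters whose nonzero edges have tree-width at most $n^{1-c}$ and whose CRF is within average total variation $1/300$ of the true one.*

On a third of the inputs, every half-edge has feature $\pm1$. The theorem therefore remains true if the tree-width is only required to be small at each input separately.

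## 7 Discussion

Conditional models separate choosing a structure from predicting as well as the best structure. The first is intractable already for trees and a correct model. The second takes polynomial time at every fixed width and for every distribution. Local conditional entropies drive the algorithm although they cannot be counted from the data, because they can be used inside the normalizing constant.

Several questions remain. The running time is $(nq)^{O(k)}$ times a polynomial in the other parameters, and we do not know whether pairwise features allow an exponent of $n$ independent of $k$. The rate in Theorem 2 counts all $d$ features, and it would be useful to count only those used by the best graph. That theorem also provides only a sampler. Whether its rate can be attained by a predictor with exactly computable likelihoods is open.
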